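# The Price of Ill-Conditioned Side Information in Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many uniformly sampled entries nuclear norm inductive matrix completion needs when the side information is ill-conditioned. The known guarantee multiplies the orthonormal rate by $\sigma_0^{-4}$, where $1/\sigma_0$ is the condition number of the features. We give a formula in the feature spectra and the ground truth, with upper and lower bounds that match up to logarithmic and incoherence factors. For $d$ features on each side and a random ground truth of rank $r$, we find that:

1. If a fixed fraction of the singular values equal $\sigma_0$ and the rest equal $1$, the threshold is $\min(d^2,rd\sigma_0^{-2})$ for fractions below one half and $\min(d^2,rd\sigma_0^{-4})$ for fractions above one half.
2. If the singular values decay as $k^{-\alpha}$, the threshold is $d^2(r/d)^{1/(1+2\alpha)}$.
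3. At large sample sizes, the same quantity governs the low-noise risk of the optimally tuned estimator.

## 1 Introduction

Inductive matrix completion (IMC) estimates a matrix $R=XM_*Y^\top$ from a sample $\Omega$ of $N$ entries. The side information $X\in\mathbb R^{m\times a}$, $Y\in\mathbb R^{n\times b}$ is known, and $M_*$ has small rank $r$. Without noise, the standard program is

$$\min_M\|M\|_*\quad\text{subject to}\quad [XMY^\top]_\xi=R_\xi\quad\forall\xi\in\Omega.\tag{1}$$

With noise $\zeta$, it is

$$\min_M\frac1N\sum_{\xi\in\Omega}\big(R_\xi+\zeta_\xi-[XMY^\top]_\xi\big)^2+\lambda\|M\|_*.\tag{2}$$

For orthonormal $X,Y$, program (1) succeeds with $\widetilde O(r(a+b))$ entries (Xu, Jin and Zhou 2013; Chen 2015). Ledent et al. (2023) removed orthonormality at the cost of a factor $\sigma_0^{-4}$, where $\sigma_0$ is the smallest normalized singular value of $X$ or $Y$. For $d$ features with singular values $k^{-1/2}$, this factor alone equals $d^2$, the number of entries of $M_*$.

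*How much of this cost is real, and which singular values cause it?* Whitening the features returns us to the orthonormal case, so this is a question about the estimator. It asks what is lost by penalizing the nuclear norm, or by applying weight decay to a wide factorization of $M$, in the coordinates in which the features are given.

Our contributions are as follows.

1. We define an effective dimension $\mathcal D$ and prove that about $\mathcal D$ entries are sufficient (Theorem 1) and necessary (Theorem 2). Both statements concern the given $X$, $Y$ and $M_*$, rather than a worst case.
2. We show that a weak set of row features and a weak set of column features compound their costs only if together they carry enough of the singular vectors of $M_*$ (Proposition 3). This gives the rates in the abstract (Corollary 4). In particular, the exponent $4$ is attained.
3. We prove that for $N\gtrsim ab$ the best low-noise risk of (2) has order $\sigma^2\mathcal D/N$, up to logarithms (Theorem 5).
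4. We show that the answer can change by polynomial factors outside our assumptions (Proposition 7). Condition number $2$ can force $n^2$ entries on a perfectly incoherent matrix, while categorical features can beat the formula.

## 2 Related work

**Orthonormal side information:** Chen (2015) removed the joint incoherence condition of Xu, Jin and Zhou (2013). Yang and Ma (2026) treat noise and misspecification with a nonconvex method. Without side information, Hariri (2026) and Yan et al. (2026) reach the optimal number of logarithms. The feature spectrum plays no role in these results, and we do not try to match their logarithmic factors.

**Arbitrary spectra:** The closest work is Ledent et al. (2023), whose main text gives the sufficient sample size $\widetilde O(r^2(a+b)\sigma_0^{-4})$. Their supplement gives a bound linear in $r$ under joint incoherence. We know of no earlier lower bound in terms of the feature spectrum.

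**Weighted nuclear norms:** Program (1) minimizes a weighted nuclear norm. Chen et al. (2015), Eftekhari, Yang and Wakin (2018) and López (2022) give sufficient conditions for weights designed from the sampling distribution or from prior subspaces. For dense Gaussian measurements, the threshold is a statistical dimension (Amelunxen et al. 2014), which Daei, Amini and Haddadi (2018) use to optimize such weights. We treat arbitrary spectra and sampled entries, to which the Gaussian theory does not apply.

## 3 Notation and setting

We write $\|\cdot\|$, $\|\cdot\|_{\rm Fr}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ denote absolute constants. Entries are sampled uniformly with replacement, and $a,b\ge2$.

The matrices $X,Y$ have full column rank. After rotating and rescaling $M$, we have $X=\bar X\Sigma_1$ and $Y=\bar Y\Sigma_2$, where $\bar X,\bar Y$ have orthonormal columns and

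$$\Sigma_1={\rm diag}(1=s_1\ge\dots\ge s_a),\qquad\Sigma_2={\rm diag}(1=t_1\ge\dots\ge t_b).$$

Put $\sigma_0=\min(s_a,t_b)$ and $\mathcal SM=\Sigma_1M\Sigma_2$. Let $x_i$ and $y_j$ be the rows of $\sqrt m\bar X$ and $\sqrt n\bar Y$, and let $\phi_{ij}=x_iy_j^\top$. Then $[XMY^\top]_\xi=\langle\phi_\xi,\mathcal SM\rangle/\sqrt{mn}$, and for a uniform entry $\mathbb E\langle\phi,W\rangle\phi=W$.

**The effective dimension:** Let $A\in\mathbb R^{a\times r}$ and $B\in\mathbb R^{b\times r}$ hold the singular vectors of $M_*\neq0$. The subdifferential of the nuclear norm at $M_*$ is $\partial=\{Q:\|Q\|\le1,\ QB=A\}$. Its elements also satisfy $Q^\top A=B$. Define

$$\rho=\min_{Q\in\partial}\|\Sigma_1^{-1}Q\Sigma_2^{-1}\|_{\rm Fr},$$

$$\boxed{\ \mathcal D=r(a+b)+\mathcal D_0,\qquad\mathcal D_0=\max_{k\le a,\ l\le b}\min\big\{kl,\ \rho^2s_k^2t_l^2(k+l)\big\}.\ }$$

Since $\sqrt r\le\rho\le\sqrt r/(s_at_b)$, we always have $\mathcal D\le\min\{3ab,\ 2r(a+b)\sigma_0^{-4}\}$.

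**Bands:** Partition $[a]$ and $[b]$ into intervals, called bands, on each of which the singular values vary by a factor of at most $2$. Let $L$ be the larger of the two numbers of bands. We can always take $L\le1+\log_2(1/\sigma_0)$.

The $p$-th band of $X$ has coordinate projection $P_p$, size $a_p$ and largest singular value $\tilde s_p$. For $Y$ we write $P'_q,b_q,\tilde t_q$. A pair $(p,q)$ is a *block*. Let $Q_0$ be the unique minimizer over $\partial$ of

$$\sum_{p,q}(\tilde s_p\tilde t_q)^{-2}\|P_pQP'_q\|_{\rm Fr}^2,$$

and let $G_0=\mathcal S^{-1}Q_0$. For a failure probability $\Delta\in(0,1)$, put $\Lambda=\log\frac{3mn}{\sigma_0\Delta}$.

**Assumption 1 (for the upper bound).** For all $i,p$:

- (a) $\|P_px_i\|^2\le\mu a_p$;
- (b) the projections of $x_i$ onto ${\rm col}(P_p\Sigma_1A)$ and onto ${\rm col}(P_p\Sigma_1^{-1}A)$ have squared norm at most $\mu r$;
- (c) $\|G_0^\top x_i\|^2\le\mu\rho^2$.

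The symmetric conditions hold for the $y_j$.

For orthonormal features, this is exactly the standard incoherence of $X$, $Y$ and $R$. The next assumption applies a strong incoherence condition of Candès and Tao (2010) to each band. It does not involve $M_*$.

**Assumption 2 (for the lower bound).** For some $\nu\ge1$ and all $i,i',p$,
$$|\langle P_px_i,P_px_{i'}\rangle-a_p1_{i=i'}|\le\nu\sqrt{a_p},$$
and symmetrically for the $y_j$.

Both assumptions hold with logarithmic parameters in natural random models (Proposition 6).

## 4 Main results

### 4.1 Exact recovery

**Theorem 1.** Under Assumption 1, if
$$N\ge C\mu^2L^2\Lambda^2\,\mathcal D,$$
then with probability at least $1-\Delta$, $M_*$ is the unique solution of (1).

**Theorem 2.** Under Assumption 2, for every rank-$r$ matrix $M_*$ outside a null set, if
$$N\le\frac{c\,\Delta}{\nu^2L^2\Lambda^2}\,\mathcal D,$$
then with probability at least $1-\Delta$, $M_*$ is not the unique solution of (1).

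If also $\mathcal D\ge C\nu^2L\Lambda^2r(a+b)$, there is no exceptional set. In that case, on the same event, $M_*$ does not solve (1) at all, and the solutions of (2) stay at a positive distance from $M_*$, uniformly over $\lambda>0$ and over the noise.

**Remark:** If $\rho=O(\sqrt r)$, for instance because $M_*$ uses only strong features, then ill-conditioning costs only logarithms. On the other hand, $\mathcal D\ge r(a+b)$. So even a spectrum well aligned with $M_*$ brings no polynomial gain in exact recovery.

### 4.2 Which singular values matter

Let $A_k,B_l\in\mathbb R^r$ be the rows of $A,B$. The mass of the singular vectors on the weak features is measured by
$$\mathsf A_k=\sum_{k'\ge k}A_{k'}A_{k'}^\top,\qquad\mathsf B_l=\sum_{l'\ge l}B_{l'}B_{l'}^\top.$$

**Proposition 3.** Let $\mathcal K=\{(k,l):\lambda_{\max}(\mathsf A_k+\mathsf B_l)>1\}$. Then
$$\max_{k,l}\frac{\lambda_{\min}(\mathsf A_k+\mathsf B_l)-1}{s_kt_l}\ \le\ \frac{\rho}{\sqrt r}\ \le\ 4\sqrt L\max_{(k,l)\in\mathcal K}\frac1{s_kt_l}.$$

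The usual subgradient $AB^\top$ typically pays for the product of the two smallest singular values. A better subgradient pairs weak row features with strong column features for as long as the masses allow.

Call $M_*$ *Gaussian* if it is the product of independent $a\times r$ and $r\times b$ standard Gaussian matrices.

**Corollary 4.** Let $a=b=d$ and let $M_*$ be Gaussian. Each statement below holds with probability at least $1-Ce^{-cd}$. Here all constants may depend on $\theta$, or on $\alpha,\beta$.

(a) If $X$ and $Y$ each have $\theta d$ singular values equal to $\sigma_0$ and the rest equal to $1$, then
$$\mathcal D\asymp\begin{cases}\min(d^2,\ rd\,\sigma_0^{-2})&\text{if }0<\theta<1/2,\\ \min(d^2,\ rd\,\sigma_0^{-4})&\text{if }1/2<\theta<1.\end{cases}$$

(b) If $s_k=k^{-\alpha}$ and $t_l=l^{-\beta}$ with $\alpha,\beta\ge0$, then
$$\mathcal D\asymp d^2\,(r/d)^{1/(1+2\max(\alpha,\beta))}.$$

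**Remark:** By Theorems 1 and 2 and Proposition 6(b), these are the recovery thresholds, up to logarithms and powers of $\nu$, for all side information satisfying Assumption 2. For $r=1$ and $\alpha=\beta=1/2$, the threshold is $d^{3/2}$. The earlier guarantee gives $d^3$, and whitened features need $d$.

### 4.3 Approximate recovery in a low-noise setting

Let $\widehat R_\lambda=X\widehat MY^\top$, where $\widehat M$ solves (2), and put ${\rm MSE}(\lambda)=\|\widehat R_\lambda-R\|_{\rm Fr}^2/(mn)$.

**Theorem 5.** Suppose that Assumption 1(a) holds, that the noise is i.i.d. $\mathcal N(0,\sigma^2)$, and that $N\ge C\mu^2ab\Lambda$. Put $\lambda_0=C\sigma L\sqrt{\Lambda\mathcal D}/(\rho\sqrt{mnN})$. With probability at least $1-\Delta$ over $\Omega$,

$$\mathbb E_\zeta\,{\rm MSE}(\lambda_0)\le CL^2\Lambda\,\frac{\sigma^2\mathcal D}{N}\quad\text{for every }\sigma>0,$$

$$\liminf_{\sigma\to0}\ \sigma^{-2}\,\mathbb E_\zeta\inf_{\lambda>0}{\rm MSE}(\lambda)\ge\frac{c\,\mathcal D}{L^2N}.$$

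The lower bound covers every data-dependent choice of $\lambda$, including cross-validation.

### 4.4 The role of the assumptions

**Proposition 6.** Each statement holds with probability at least $1-1/(mn)$.

(a) For any spectra and any $M_*$, uniformly random frames $\bar X,\bar Y$ satisfy both assumptions with $\mu,\nu\le C\log(mn)$.

(b) If $X,Y$ satisfy Assumption 2 and $M_*$ is Gaussian, then Assumption 1 holds with $\mu\le C\nu\log(mn)$.

**Proposition 7.** (a) There is an $n\times n$ matrix $X$ of condition number $2$ such that, for $Y=I$ and constant $R$, we have $\mathcal D\le10n$, but (1) succeeds with probability at most $8N/n^2$.

(b) For every large power of two $d$, there is an instance satisfying Assumption 1 with $\mu=1$ and $\mathcal D\ge(d-1)^2$ on which (1) succeeds from $Cd^{3/2}\log d$ entries with probability $1-O(1/d)$.

So standard incoherence cannot replace Assumption 1, and Assumption 2 cannot simply be deleted.

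## 5 Proof strategy

### Background on existing techniques

Program (1) succeeds if a suitable subgradient lies in the span of the measurements. We build one with the golfing scheme of Gross (2011) and Recht (2011), controlling rows and columns as in Chen (2015). For noise, we use the link between risk and distance to the subdifferential from Oymak and Hassibi (2016). The construction behind Proposition 3 is a finite-dimensional case of interpolation in nest algebras (Lance 1969; Katsoulis, Moore and Trent 1993).

### The upper bound: proof strategy

We aim at $Q_0$ instead of $AB^\top$. This subgradient may have extra singular values equal to $1$, leaving no room for error. However, its rank is at most $rL$, so we can afford to match it exactly on an enlarged tangent space.

Each block can then be handled in two ways. Matching it exactly costs $a_pb_q$ samples. Making its error small in spectral norm costs $\rho^2\tilde s_p^2\tilde t_q^2(a_p+b_q)$ samples. The minimum in $\mathcal D_0$ records the cheaper choice.

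### The lower bound: proof strategy

If both choices are too expensive for some block, that block can fit arbitrary observations with small nuclear norm. This is a form of the quotient property (Wojtaszczyk 2010). We move $M_*$ in its steepest descent direction and use that block to cancel the change in the observed entries.

## 6 Conclusion and future directions

For incoherent features, a single quantity $\mathcal D$ measures the price of ill-conditioning. We have not determined the sharp logarithmic factors or the behavior at $\theta=1/2$. Theorem 5 also leaves open the noisy range $\mathcal D\lesssim N\lesssim ab$. Finally, Proposition 7(b) shows that categorical features need a different formula.

## A Classic results

**Lemma A.1 (matrix Bernstein; Tropp 2012).** Let $Z$ be a random $d_1\times d_2$ matrix with $\|Z\|\le\kappa$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$. With probability at least $1-(d_1+d_2)e^{-u}$, the average of $N_1$ independent copies is within $\sqrt{2vu/N_1}+2\kappa u/N_1$ of $\mathbb EZ$ in spectral norm.

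**Lemma A.2 (Tropp 2008).** Let $\Psi_0$ be a symmetric $n'\times n'$ matrix with zero diagonal. Retain each index independently with probability $\pi$. For $u\ge\max(2,2\log n')$, the spectral norm of the retained principal submatrix has $L^u$ norm at most
$$C\Big(u\max_{k,l}|(\Psi_0)_{kl}|+\sqrt{\pi u}\,\max_k\|\Psi_0e_k\|+\pi\|\Psi_0\|\Big).$$

**Lemma A.3 (see Vershynin 2018).** The uniform distribution on the sphere of radius $\sqrt k$ in $\mathbb R^k$ is $C$-subgaussian. For $u\ge1$, each of the following holds with probability at least $1-2e^{-u}$.

- (a) $\|G^\top z\|^2\le C\kappa^2u\|G\|_{\rm Fr}^2$, for a fixed matrix $G$ and a $\kappa$-subgaussian vector $z$.
- (b) $|m\|Pz\|^2-k|\le C(\sqrt{ku}+u)$, for a fixed unit vector $z\in\mathbb R^m$ and a uniformly random projection $P$ of rank $k$.

## B Bands and first consequences

Let $E=\bigoplus_p{\rm col}(P_pA)$ and $F=\bigoplus_q{\rm col}(P'_qB)$. These spaces have dimension at most $rL$, and their projections are block diagonal. They contain ${\rm col}(A)$ and ${\rm col}(B)$, so $Q\mapsto P_EQP_F$ maps $\partial$ into itself. This map does not increase the Frobenius norm of any block. By uniqueness, $Q_0=P_EQ_0P_F$. Hence

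$$Q_0+Z\in\partial\quad\text{whenever}\quad P_EZ=0,\ \ ZP_F=0,\ \ \|Z\|\le1.\tag{3}$$

Rounding the singular values up changes each by a factor of at most $2$, so $\|G_0\|_{\rm Fr}\le4\rho$.

Write the least-norm element of the convex set $\mathcal S^{-1}\partial$ as $\rho U$, with $\|U\|_{\rm Fr}=1$. Its optimality condition is

$$\langle G,U\rangle\ge\rho\quad\text{for all }G\in\mathcal S^{-1}\partial.\tag{4}$$

Call a block *large* if $a_pb_q>\mathcal D$, and *small* otherwise.

**Lemma B.1.** (a) Every large block satisfies $\rho^2\tilde s_p^2\tilde t_q^2(a_p+b_q)\le16\mathcal D$.

(b) Some block satisfies
$$a_pb_q\ge\frac{\mathcal D_0}{L^2},\qquad\min(a_p,b_q)\ge\frac{\mathcal D_0}{L(a+b)},\qquad\rho^2\tilde s_p^2\tilde t_q^2\max(a_p,b_q)\ge\frac{\mathcal D_0}{2L}.$$

*Proof.* (a) Let $k,l$ be the last indices of the two bands. Then $kl\ge a_pb_q>\mathcal D_0$, so $\rho^2s_k^2t_l^2(k+l)\le\mathcal D_0$. Now use $\tilde s_p\tilde t_q\le4s_kt_l$.

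(b) Let $(k,l)$ attain $\mathcal D_0$. Since $kl\ge\mathcal D_0$, both $k$ and $l$ are at least $\mathcal D_0/(a+b)$. Some band $p$ contains at least $k/L$ of the first $k$ indices, so $a_p\ge k/L$ and $\tilde s_p\ge s_k$. Choose $q$ in the same way. ∎

**The enlarged tangent space.** Let $E_p={\rm col}(P_p\Sigma_1A)$ and $F_q={\rm col}(P'_q\Sigma_2B)$. Write $E_p^\perp,F_q^\perp$ for their complements within their bands. Define $T\subset\mathbb R^{a\times b}$ by

$$T^\perp=\bigoplus_{(p,q)\text{ large}}E_p^\perp\otimes F_q^\perp.$$

If $W\in T^\perp$, then $Z=\mathcal SW$ satisfies $P_EZ=0$ and $ZP_F=0$.

The norm of a matrix with at most $L\times L$ blocks is at most $L$ times its largest block norm. So Lemma B.1(a) gives, for every $W$,

$$\|\mathcal SP_{T^\perp}W\|\le\frac{4L\sqrt{\mathcal D}}{\rho}\max_{p,q}\frac{\|P_pWP'_q\|}{\sqrt{a_p+b_q}}.\tag{5}$$

**Lemma B.2.** We have $\dim T\le2L^2\mathcal D$. Moreover $T=\bigoplus_\iota\mathcal X_\iota\otimes\mathcal Y_\iota$ with mutually orthogonal $\mathcal Y_\iota$, and under Assumption 1,

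$$\sum_\iota\max_i\|P_{\mathcal X_\iota}x_i\|^2\max_j\|P_{\mathcal Y_\iota}y_j\|^2\le K:=2\mu^2L^2\mathcal D.$$

In particular $\|P_T\phi_\xi\|_{\rm Fr}^2\le K$. The same statement holds with the two sides exchanged.

*Proof.* For each $q$ take the two summands $\mathbb R^a\otimes F_q$ and $\mathcal X_q\otimes F_q^\perp$. Here $\mathcal X_q$ is the sum of the whole bands $p$ with $(p,q)$ small and the spaces $E_p$ with $(p,q)$ large.

The summands of the first kind contribute at most $\mu^2Lra$. Those of the second kind contribute at most $\mu^2(L^2\mathcal D+Lrb)$. The same count without $\mu$ bounds the dimension. ∎

## C Proof of Theorem 1

Assumption 1(a) forces $\mu\ge1$. Put $h=\mu rL$, so that $\mu h(a+b)\le K$, and define

$$\|W\|_\diamond=\max_{i,j}\max\big\{\|W^\top x_i\|,\ \|Wy_j\|,\ h^{-1/2}|x_i^\top Wy_j|\big\}.$$

Then $\|W\|_{\rm Fr}\le\|W\|_\diamond\le\sqrt{mn}\|W\|_{\rm Fr}$. The row space of $G_0$ lies in $\Sigma_2^{-1}F$, so Assumption 1(b) gives $|x_i^\top G_0y_j|\le\sqrt h\|G_0^\top x_i\|$. With Assumption 1(c), this yields

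$$\|G_0\|_\diamond\le\sqrt\mu\,\rho.\tag{6}$$

For a batch of $N_1$ samples, let $\mathcal RW=N_1^{-1}\sum_\xi\langle\phi_\xi,W\rangle\phi_\xi$.

**Lemma C.1.** Fix $W$, and let $N_1\ge CK\Lambda$. With probability at least $1-e^{-3\Lambda}$,

$$\|P_T(\mathcal R-I)P_T\|\le\tfrac12,\qquad\|P_T(\mathcal R-I)W\|_\diamond\le\tfrac12\|W\|_\diamond,\qquad\|\mathcal SP_{T^\perp}(\mathcal R-I)W\|\le\frac{\|W\|_\diamond}{8\sqrt\mu\,\rho}.$$

*Proof.* Normalize $\|W\|_\diamond=1$. Let $\phi=xy^\top$ be one sample and let $f=\langle\phi,W\rangle$. Then $|f|\le\sqrt h$, $\mathbb E[f^2\mid x]\le1$ and $\mathbb E[f^2\mid y]\le1$.

Take $u=C_1\Lambda$, and take $C$ so large that $\sqrt{2Ku/N_1}+2Ku/N_1\le1/32$. Whenever $\kappa\le\sqrt{vK}$, Lemma A.1 gives a deviation of at most $\frac1{32}\sqrt{v/K}$. We apply it to four families of variables.

*The operator.* For $Z=P_T\phi\otimes P_T\phi$, take $\kappa=v=K$.

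*Entries.* For $Z=f\langle P_T\phi,\phi_{ij}\rangle$, take $\kappa=\sqrt hK$ and $v=hK$.

*Rows.* For $Z=f\,(P_T\phi)^\top x_i$, we have $\|Z\|\le\sqrt{hK\mu a}\le K$. By Lemma B.2,
$$\mathbb E\|Z\|^2=\sum_\iota\mathbb E\big[f^2\langle P_{\mathcal X_\iota}x_i,x\rangle^2\|P_{\mathcal Y_\iota}y\|^2\big]\le K.$$
Here we bounded the last factor by its maximum and then conditioned on $x$. Columns are symmetric.

*Blocks.* For $Z=fP_p\phi P'_q$, we have $\mathbb EZZ^\top\preceq\mu b_q\,\mathbb E[f^2P_pxx^\top P_p]\preceq\mu b_qI$, and symmetrically. Take $v=\mu(a_p+b_q)$ and $\kappa=\mu\sqrt{ha_pb_q}\le\sqrt{vK}$.

The first three families give the first two claims. The fourth, inserted in (5), gives
$$\|\mathcal SP_{T^\perp}(\mathcal R-I)W\|\le\frac{4L\sqrt{\mathcal D}}{\rho}\cdot\frac1{32}\sqrt{\frac\mu K}\le\frac1{8\sqrt\mu\,\rho}.$$
The number of events and their dimensions are polynomial in $mn$, so a large $C_1$ covers the union bound. ∎

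**The certificate.** Let $J=\lceil\log_2(32m^2n^2\sigma_0^{-2})\rceil\le C\Lambda$. Extract $J+1$ disjoint batches of equal size from the sample, with operators $\mathcal R_1,\dots,\mathcal R_{J+1}$. Set
$$W_0=G_0,\qquad W_k=P_T(I-\mathcal R_k)W_{k-1}.$$
Since $W_{k-1}$ is independent of batch $k$, Lemma C.1 holds for all batches with probability at least $1-\Delta$.

By its first claim, there is $W'\in T$ with $P_T\mathcal R_{J+1}W'=W_J$ and $\|W'\|_{\rm Fr}\le2\|W_J\|_{\rm Fr}$. Put
$$G=\sum_{k=1}^J\mathcal R_kW_{k-1}+\mathcal R_{J+1}W'\ \in\ {\rm span}\{\phi_\xi:\xi\in\Omega\}.$$
Telescoping gives $P_TG=P_TG_0$. Since $W_k\in T$ for $k\ge1$,
$$Z:=\mathcal S(G-G_0)=\sum_{k=1}^J\mathcal SP_{T^\perp}(\mathcal R_k-I)W_{k-1}+\mathcal SP_{T^\perp}\mathcal R_{J+1}W'.$$

By Lemma C.1 and (6), the sum has norm at most $\frac18\sum_k2^{1-k}\le\frac14$. For the last term, use $\|\mathcal R_{J+1}\|\le mn$ and $\|G_0\|_\diamond\le4mn\sigma_0^{-2}$. Its norm is at most $8m^2n^2\sigma_0^{-2}2^{-J}\le\frac14$.

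Thus $\mathcal SG=Q_0+Z$, with $\|Z\|\le\frac12$, $P_EZ=0$ and $ZP_F=0$.

**Uniqueness.** Let $M_*+H$ be feasible. Then $\langle Q_0+Z,H\rangle=\langle G,\mathcal SH\rangle=0$. Put $H'=(I-P_E)H(I-P_F)$, and let $Z'$ be the partial isometry in its polar decomposition. By (3),
$$\|M_*+H\|_*-\|M_*\|_*\ge\langle Q_0+Z',H\rangle=\langle Z'-Z,H'\rangle\ge\tfrac12\|H'\|_*.$$
So any minimizer has $H'=0$. Then $\langle W,\mathcal SH\rangle=\langle\mathcal SW,H'\rangle=0$ for all $W\in T^\perp$, which means $\mathcal SH\in T$. Feasibility gives $\mathcal R_1\mathcal SH=0$, and $P_T\mathcal R_1$ is injective on $T$. Hence $H=0$. ∎

## D Proof of Theorem 2

**Case 1: $\mathcal D\ge C\nu^2L\Lambda^2r(a+b)$.** Then $\mathcal D_0\ge\mathcal D/2$. Take the block $(p,q)$ from Lemma B.1(b). With $C$ large and $c$ small, we have
$$\varepsilon:=\frac{\nu}{\sqrt{\min(a_p,b_q)}}\le\frac{c'}\Lambda,\qquad N\le\frac{c'a_pb_q}{\Lambda},\tag{7}$$
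where $c'$ is as small as we wish.

*Step 1: the block can interpolate.* Let $\Psi$ be the Gram matrix of all $mn$ matrices $P_p\phi_\xi P'_q$, and let $\Psi_0$ be its off-diagonal part. By Assumption 2, the diagonal entries of $\Psi$ lie in $[a_pb_q/2,\ 2a_pb_q]$, and the other entries have absolute value at most $2\varepsilon a_pb_q$.

By isotropy, $\Psi/(mn)$ is an orthogonal projection. So $\|\Psi_0\|\le mn$, and each column of $\Psi_0$ has norm at most $\sqrt{2mn\,a_pb_q}$.

First draw a Poisson$(2N)$ number of samples. Each entry then appears independently with probability $\pi\le2N/(mn)$. With $u=2\Lambda$, Lemma A.2 and (7) bound the $L^u$ norm of the retained part of $\Psi_0$ by
$$C\big(\Lambda\varepsilon a_pb_q+\sqrt{\Lambda Na_pb_q}+N\big)\le\frac{a_pb_q}{4e}.$$
By Markov's inequality, its spectral norm exceeds $a_pb_q/4$ with probability at most $e^{-2\Lambda}\le\Delta/4$.

This norm increases with the retained set, and the Poisson count is at least $N$ with probability at least $1/2$. So with $N$ samples, except with probability $\Delta/2$, the submatrix of $\Psi$ on the distinct sampled entries is $\succeq(a_pb_q/4)I$.

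*Step 2: a feasible descent direction.* Take $U$ from (4). Except with probability $\Delta/2$, Markov's inequality gives $\sum_{\xi\in\Omega}\langle\phi_\xi,U\rangle^2\le2N/\Delta$. By Step 1, there is $W$ supported on the block such that
$$\langle\phi_\xi,W\rangle=\langle\phi_\xi,U\rangle\quad\forall\xi\in\Omega,\qquad\|W\|_{\rm Fr}^2\le\frac{8N}{\Delta a_pb_q}.$$
Its rank is at most $\min(a_p,b_q)$. By Lemma B.1(b),
$$\|\mathcal S^{-1}W\|_*^2\le\frac{128N}{\Delta\,\tilde s_p^2\tilde t_q^2\max(a_p,b_q)}\le\frac{256LN}{\Delta\mathcal D_0}\rho^2\le\frac{\rho^2}4.$$

The direction $H=\mathcal S^{-1}(W-U)$ preserves every observation. By (4), the derivative of the nuclear norm at $M_*$ along $H$ is
$$\max_{Q\in\partial}\langle Q,H\rangle\le\rho/2-\rho<0.$$
So $M_*$ does not solve (1).

*Step 3: the penalized program.* Every solution of (2) has a subgradient in ${\rm span}\{\mathcal S\phi_\xi:\xi\in\Omega\}$, and this subgradient is orthogonal to $H$. If such solutions converged to $M_*$, a limit point of their subgradients would be an element of $\partial$ orthogonal to $H$. This contradicts Step 2.

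**Case 2: $\mathcal D<C\nu^2L\Lambda^2r(a+b)$.** For small $c$, we have $N<r(a+b)/2\le r(a+b-r)$. The last quantity is the dimension of the manifold of rank-$r$ matrices.

Fix any set of fewer than $r(a+b-r)$ entries. The rank-$r$ matrices that (1) uniquely recovers from these entries form a semialgebraic set, on which the linear observation map is injective. This set therefore has dimension below $r(a+b-r)$ and is null. Take the union over the finitely many sets of entries. ∎

## E Proofs of Proposition 3 and Corollary 4

**Lower bound on $\rho$.** Suppose $\gamma=\lambda_{\min}(\mathsf A_k+\mathsf B_l)-1>0$. Let $\Pi,\Pi'$ project onto the coordinates $\ge k$ and $\ge l$. For a unit vector $w\in\mathbb R^r$, put
$$u=Aw,\quad v=Bw,\quad f=\|\Pi u\|^2,\quad g=\|\Pi'v\|^2.$$
Then $f+g-1\ge\gamma$, and in particular $f,g>0$.

Every $Q\in\partial$ equals $uv^\top+(I-uu^\top)Q(I-vv^\top)$. Since $\|(I-uu^\top)\Pi u\|^2=f(1-f)$,
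$$(\Pi u)^\top Q\,\Pi'v\ge\sqrt{fg}\Big(\sqrt{fg}-\sqrt{(1-f)(1-g)}\Big)\ge\sqrt{fg}\,(f+g-1).$$
The last step uses $\sqrt{fg}+\sqrt{(1-f)(1-g)}\le1$.

Hence $\|\Pi Q\Pi'z\|\ge\gamma\|z\|$ on the $r$-dimensional space ${\rm col}(\Pi'B)$. It follows that
$$\|\mathcal S^{-1}Q\|_{\rm Fr}\ge\frac{\|\Pi Q\Pi'\|_{\rm Fr}}{s_kt_l}\ge\frac{\gamma\sqrt r}{s_kt_l}.$$

**Upper bound on $\rho$.** We construct $Q\in\partial$ supported on $\mathcal K$. Row $k$ of $\mathcal K$ is a possibly empty interval $\{1,\dots,l(k)\}$, where $l(k)$ is nonincreasing. With $\mathsf B_{b+1}=0$, we have $\mathsf A_k+\mathsf B_{l(k)+1}\preceq I$.

Let $I_l$ project onto the first $l$ coordinates. We choose rows $q_a,\dots,q_1$ in this order, so that
$$B^\top q_k=A_k,\qquad\sum_{k'\ge k}q_{k'}q_{k'}^\top\preceq I_{l(k)}.$$
Given the rows after $k$, the matrix $V=I_{l(k)}-\sum_{k'>k}q_{k'}q_{k'}^\top$ is positive semidefinite. With $\mathsf A_{a+1}=0$,
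$$B^\top VB=I-\mathsf B_{l(k)+1}-\mathsf A_{k+1}\succeq A_kA_k^\top.$$
So $A_k=B^\top V^{1/2}z$ for some $\|z\|\le1$. Take $q_k=V^{1/2}z$, which satisfies $q_kq_k^\top\preceq V$.

The resulting $Q$ has $QB=A$ and $Q^\top Q\preceq I$, and it is supported on $\mathcal K$. Its compression $P_EQP_F\in\partial$ has Frobenius norm at most $\sqrt{rL}$ and vanishes on every block disjoint from $\mathcal K$. Within a block, $s_kt_l$ varies by a factor of at most $4$. ∎

**Proof of Corollary 4.** If $r\ge cd$, then $\mathcal D$ and all the claimed expressions have order $d^2$. Otherwise, Lemma A.3(b) and a net of the unit sphere of $\mathbb R^r$ give
$$\Big\|\mathsf A_k-\frac{d-k+1}{d}I\Big\|\le\varepsilon$$
for any given $k$ and fixed $\varepsilon>0$, with the stated probability. The same holds for $\mathsf B_k$.

(a) Take $L=2$ and $k_0=(1-\theta)d+1$. If $\theta>1/2$, Proposition 3 at $(k_0,k_0)$ and the trivial upper bound give $\rho^2\asymp r\sigma_0^{-4}$.

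If $\theta<1/2$, then $(k_0,k_0)\notin\mathcal K$, so $s_kt_l\ge\sigma_0$ on $\mathcal K$. Together with the lower bound at $(k_0,1)$, this gives $\rho^2\asymp r\sigma_0^{-2}$.

In both cases $\mathcal D_0\le\min(d^2,2\rho^2d)$, and $k=l=k_0-1$ attains this order.

(b) Proposition 3 at $k=l=\lceil d/4\rceil$ and the trivial upper bound give $\rho^2\asymp rd^{2\alpha+2\beta}$. Assume $\alpha\ge\beta$, and put $z=kl/d^2$ and $z_*=(r/d)^{1/(1+2\alpha)}$. Each term in $\mathcal D_0$ is at most
$$\min(d^2z,\ 2rd\,z^{-2\alpha})\le2d^2z_*.$$
The choice $l=d$, $k=\lceil dz_*\rceil$ attains this order, because $dz_*\ge r\ge1$. Finally, $rd\le d^2z_*$. ∎

## F Proof of Theorem 5

Let $\mathcal R$ be the sampling operator of the whole sample. Lemma A.1 with $\kappa=v=\mu^2ab$ gives $\frac12I\preceq\mathcal R\preceq\frac32I$ with probability at least $1-\Delta$. Fix such a sample, and put

$$V=\frac{\sqrt N\,\mathcal S(\widehat M-M_*)}{\sigma\sqrt{mn}},\qquad\Gamma=\frac1{\sigma\sqrt N}\sum_{\xi\in\Omega}\zeta_\xi\phi_\xi\sim\mathcal N(0,\mathcal R),\qquad\tau=\frac{\lambda\sqrt{mnN}}{2\sigma}.$$

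Then ${\rm MSE}(\lambda)=\sigma^2\|V\|_{\rm Fr}^2/N$. The optimality condition of (2) reads
$$\mathcal RV=\Gamma-\tau\widehat G,\qquad\text{with }\mathcal S\widehat G\text{ a subgradient at }\widehat M.\tag{8}$$

**Upper bound.** For $G\in\mathcal S^{-1}\partial$, monotonicity of subgradients gives $\langle\widehat G-G,V\rangle\ge0$. Pairing (8) with $V$ yields $\|V\|_{\rm Fr}\le2\|\Gamma-\tau G\|_{\rm Fr}$.

By the usual net bound for Gaussian matrices, all blocks satisfy $\|P_p\Gamma P'_q\|\le C\sqrt{(a_p+b_q)\Lambda}$, except with probability $(ab)^{-2}$. For $\lambda=\lambda_0$, inequality (5) then gives $\|\mathcal SP_{T^\perp}\Gamma\|\le\tau$. By (3), we may take $G=G_0+P_{T^\perp}\Gamma/\tau$. On the exceptional event, take $G=G_0$. Thus
$$\|V\|_{\rm Fr}\le2\|P_T\Gamma\|_{\rm Fr}+8\tau\rho+2\cdot1_{\rm exceptional}\|\Gamma\|_{\rm Fr}.$$
The last term has bounded second moment by Cauchy–Schwarz. Since $\dim T\le2L^2\mathcal D$, we obtain $\mathbb E\|V\|_{\rm Fr}^2\le CL^2\Lambda\mathcal D$.

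**Lower bound.** Let $\delta$ be the distance from $\Gamma$ to the closed cone generated by $\mathcal S^{-1}\partial$. Fix $\Gamma$, and consider any sequence $(\sigma,\lambda)$ with $\sigma\to0$ along which $V$ is bounded.

Then $\widehat M\to M_*\ne0$, so eventually $\|\widehat G\|_{\rm Fr}\ge1$. By (8), $\tau$ is bounded. Limit points of $\widehat G$ lie in $\mathcal S^{-1}\partial$, so $\liminf\|V\|_{\rm Fr}\ge\frac23\delta$. By Fatou's lemma, it remains to prove $\mathbb E\delta^2\ge c\mathcal D/L^2$.

The cone lies in a subspace of codimension $r(a+b-r)-1$. Therefore
$$\mathbb E\delta^2\ge\tfrac12\big(r(a+b-r)-1\big)\ge r(a+b)/8.\tag{9}$$

Next, let $\tau G$ be the point of the cone nearest to $\Gamma$, with $G\in\mathcal S^{-1}\partial$. By (4), $\tau\rho\le\delta+|\langle\Gamma,U\rangle|$. On the block of Lemma B.1(b), we have $\|P_pGP'_q\|_{\rm Fr}\le4\sqrt{\min(a_p,b_q)}/(\tilde s_p\tilde t_q)$. Hence
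$$\frac{\|P_p\Gamma P'_q\|_{\rm Fr}}{\sqrt{a_pb_q}}\le\frac{L\delta+4\sqrt{2L}\,\tau\rho}{\sqrt{\mathcal D_0}}\le\frac{7L\,(\delta+|\langle\Gamma,U\rangle|)}{\sqrt{\mathcal D_0}}.$$
Squaring and taking expectations gives $\mathbb E\delta^2+\frac32\ge\mathcal D_0/(196L^2)$. Combining this with (9) proves the claim. ∎

## G Proofs of Propositions 6 and 7

**Proposition 6(a).** Each $x_i$ is $C$-subgaussian. Apply Lemma A.3(a) to the fixed projections in Assumption 1 and to $G_0$.

For Assumption 2, note that $\bar XP_p\bar X^\top$ is a uniformly random projection. Apply Lemma A.3(b) to $e_i$ and $(e_i\pm e_{i'})/\sqrt2$, and polarize. A union bound with $u=C\log(mn)$ finishes the proof. ∎

**Proposition 6(b).** Assumption 2 gives $\|P_px_i\|^2\le2\nu a_p$. Let $O$ be an independent, uniformly random orthogonal matrix preserving each band of $X$. Then $OM_*$ has the law of $M_*$, so we may condition on $M_*$ and check the row conditions for $OM_*$.

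Let $\widetilde\Sigma_1,\widetilde\Sigma_2$ be the rounded spectra, and put $\Xi=\Sigma_1\widetilde\Sigma_1^{-1}$, whose diagonal lies in $[1/2,1]$. Each of the vectors $z_\pm=O^\top\Xi^{\pm1}x_i$ has independent spherical blocks, so it is $C\sqrt\nu$-subgaussian.

We have ${\rm col}(P_p\Sigma_1^{\pm1}OA)=\Xi^{\pm1}O\,{\rm col}(P_pA)$. The projection of $x_i$ onto this space therefore has norm at most $2\|P_{{\rm col}(P_pA)}z_\pm\|$.

Replacing $M_*$ by $OM_*$ replaces $Q_0$ by $OQ_0$. Put $\widetilde G=\widetilde\Sigma_1^{-1}Q_0\widetilde\Sigma_2^{-1}$. The norm in Assumption 1(c) is then at most $2\|\widetilde G^\top z_-\|$, and $\|\widetilde G\|_{\rm Fr}\le\rho(OM_*)$. Lemma A.3(a) and a union bound give the row conditions. The column conditions are symmetric. ∎

**Proposition 7(a).** We work in unrotated coordinates. Let $v=\mathbf1/\sqrt n$ and $w=(e_1+v)/\|e_1+v\|$. Take $X=(I+3ww^\top)^{-1/2}$ and $R=vv^\top$. Then $\rho\le2$, so $\mathcal D\le10n$.

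If $M_*=X^{-1}vv^\top$ solves (1), some $Z$ supported on $\Omega$ has $XZ\in\partial$. Hence $\|Z\|\le2$ and $Zv=X^{-2}v/\|X^{-1}v\|$. Since $w_1\langle w,v\rangle\ge1/2$, we get $(Zv)_1\ge3/4$.

If the first row contains $k$ observed entries, then $(Zv)_1\le2\sqrt{k/n}$, so $k\ge n/8$. Since $\mathbb Ek\le N/n$, Markov's inequality gives the claim. ∎

**Proposition 7(b).** Delete the constant column from a Sylvester–Hadamard matrix of order $d$, and call its rows $g_1,\dots,g_d$. They have mean zero and identity covariance.

Index the rows of $R$ by $(u,w)\in[d]^2$. Put $x_{(u,w)}=(g_u,g_w)$, with singular value $1$ on the first half and $d^{-1/2}$ on the second half. Put $y_j=g_j$, $\Sigma_2=I$ and $M_*=e_ae_1^\top$. Then $Q_0=M_*$ and $\rho^2=d$. Assumption 1 holds with $\mu=1$, and the choice $k=l=d-1$ gives $\mathcal D\ge(d-1)^2$.

Sort the $N=\lceil Cd^{3/2}\log d\rceil$ samples into the $d^2$ cells $(u,j)$. A cell receives at least two samples with probability at least $N^2/(11d^4)$. These events are negatively associated, so Chernoff bounds apply (Dubhashi and Ranjan 1998). With probability $1-O(1/d)$, every $j$ has at least $C'\log^2d$ such cells, where $C'$ grows with $C$.

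Let $M_1,M_2$ be the top and bottom halves of $M$. Subtracting two observations in one cell reveals $(g_w-g_{w'})^\top M_2g_j$. The pairs $(w,w')$ are uniform and independent across cells.

These are observations for an orthonormal IMC problem with row features $(g_w-g_{w'})/\sqrt2$. That problem has $\mu\le2$, $L=1$ and effective dimension at most $4d$. An i.i.d. sample of size $\frac12C'd\log^2d$ for it has at most $C'\log^2d$ points in each column with probability $1-O(1/d)$. It can therefore be coupled to lie inside our differences.

By Theorem 1, every feasible $M$ satisfies $\|M\|_*\ge\|M_2\|_*\ge1$, and $\|M_2\|_*=1$ only for the true $M_2$. In that case $\|M\|_*^2\ge\|M\|_{\rm Fr}^2=1+\|M_1\|_{\rm Fr}^2$. So $M_*$ is the unique minimizer. ∎
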